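\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\BOS}{{\triangleright}}
\newcommand{\SEP}{\texttt{=}}
\newcommand{\EOS}{\texttt{\$}}
\newcommand{\mem}{\texttt{mem}}
\newcommand{\inp}{\texttt{inp}}
\newcommand{\out}{\texttt{out}}
\DeclareMathOperator{\ReLU}{ReLU}

\title{A Short Proof That Chain-of-Thought Transformers\\ Efficiently Simulate Word RAMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Textbook algorithms are written for the \emph{Word RAM}, so the cost of simulating this model tells us how long a chain of thought (CoT) suffices to run them. \citet{li2026} proved that poly-logarithmic overhead is enough for three architectures: fixed-precision transformers of poly-logarithmic width, fixed-width transformers with \emph{continuous} CoT, and fixed-width \emph{hybrid} models with one linear RNN layer. Much of their proof is spent converting words between tokens and vectors. \emph{Is this conversion needed?} We show that it is not, and obtain one short proof of all three results with the same bounds. We first run the Word RAM on a Turing machine in which one head can \emph{double} its position. Each token records one step of this machine, so the only numbers the network handles are head positions, and these obey a scalar recurrence $h\mapsto\alpha h+\beta$. A linear RNN evaluates the recurrence directly, a soft token carries it forward, and a wide transformer recovers it from the most recent tokens.
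\end{abstract}

\section{Introduction}

A transformer with chain of thought (CoT) can simulate a Turing machine (TM) at one token per step \citep{perez2021,merrill2024}. The argument is simple. Each token says what the machine wrote and how its heads moved. The network works out where each head is, attends to the last token that wrote there, and applies the transition table. For algorithms that use random access, however, passing through an ordinary TM can square the running time.

\citet{li2026} avoid this loss by simulating the \textbf{Word RAM} directly, in three architectures. They load operands into the residual stream and write results back to the transcript. At fixed width, this takes a normal form that keeps values below the current time, a division gadget, routines for serializing and deserializing words in each architecture, and a TM subroutine for arithmetic. At poly-logarithmic width they use a separate instruction pipeline, with its own routines for multiplication and division.

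We observe that the simple TM argument already suffices, once one head is allowed to jump from cell $h$ to cell $0$, $2h$ or $2h+1$. Such a head reaches any $w$-bit address in $\bigO(w)$ steps, which is all the random access a Word RAM needs. Its moves are also affine, like the usual moves $h\mapsto h\pm1$. Words can therefore stay on the tapes as bit strings, and instruction decoding, addressing and arithmetic all disappear into a finite transition table. The one remaining task is to tell each position where the heads are.

\paragraph{Contributions.}
We reprove Theorems 1, 3 and 4 of \citet{li2026} from a single reduction (\S\ref{sec:machine}), using none of their lemmas. Table~\ref{tab:settings} summarizes the three cases.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item \textbf{Polylog-width transformers (\S\ref{sec:wide}).} A small circuit reads the head positions off the last $\bigO(w)$ tokens. This covers flat programs and, more generally, all instructions computable in $\bigO(w)$ space.
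\item \textbf{Continuous CoT (\S\ref{sec:ccot}).} The soft token passes the head positions to the next step.
\item \textbf{Hybrid models (\S\ref{sec:hybrid}).} The head positions are the state of the RNN.
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{The three settings differ in how they obtain head positions. Each uses $\bigO(\kappa(w))$ decoding steps per RAM step, where $w$ is the word size and $\kappa(w)$ is the TM cost of an instruction.}
\label{tab:settings}
\medskip
\begin{tabular}{@{}lccll@{}}
\toprule
Setting & Precision & Width & Head positions come from & Result\\
\midrule
Polylog-width & fixed & $\bigO(w^2)$ & recent tokens & Theorem~\ref{thm:wide}\\
Continuous CoT & logarithmic & fixed & the soft token & Theorem~\ref{thm:ccot}\\
Hybrid & logarithmic & fixed & the RNN state & Theorem~\ref{thm:hybrid}\\
\bottomrule
\end{tabular}
\end{table}

The ingredients have precedents, and our contribution is the way they are combined. A doubling head descends a binary tree, and simulating RAMs on tree-shaped tapes is classical \citep{paul1981}. Encoding a push as an affine map goes back to \citet{siegelmann1995}; \citet{yin2026} use it to simulate TMs with continuous CoT at polynomial precision. Our tape lookup follows \citet{perez2021} and \citet{merrill2024}. From \citet{li2026} we take the ideas of updating a layer-norm hash affinely, of iterating such updates with soft tokens or an RNN, and of gathering $\bigO(w)$ tokens with one attention head each. Recording head positions periodically in the transcript is due to \citet{brosamle2026soft}. Finally, \citet{brosamle2026lema} isolates ``latest exact match'' attention as a primitive and gives another Word RAM simulation with it. That simulation has depth and width $\bigO(w)$, so it does not yield the constant-depth theorems proved here.

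\section{Preliminaries}

\subsection{The Word RAM Model}\label{sec:ram}

A Word RAM $M$ is a fixed program acting on $w$-bit words. It has a program counter, constantly many registers, and an array \mem, all initially zero. It also has a read-only array \inp{} holding the input $x\in\Sigma^n$, and a write-only array \out{} whose entries are taken modulo $|\Sigma|$. The length $n<2^w$ is available as a constant. Each line either halts or assigns a value to a register, an array entry or the program counter. Values and array indices are given by fixed, possibly nested expressions. The $d$-dimensional variant of \citet{li2026}, whose addresses and entries are $d$-tuples of words, is covered by reading a tuple as one word of $dw$ bits.

\textbf{Instruction cost.}
We write $\kappa(w)\ge w$ for a bound on the time a multitape TM needs to evaluate any operator in $M$. \emph{Flat} programs use comparisons, conditionals, bitwise operations, shifts, $+$, $-$, $\times$, $\div$ and $\bmod$. The schoolbook algorithms evaluate these in $\bigO(w)$ space and $\bigO(w^2)$ time. Without $\times$, $\div$ and $\bmod$, the time is $\bigO(w)$. (To shift, move along the operand while counting the shift amount down, stopping after at most $w$ moves; $k$ decrements of a $w$-bit counter take time $\bigO(k+w)$.)

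\textbf{Simulation.}
Throughout, $t\ge\max(n,1)$ and $w=\Theta(\log(n+t))$. A model \emph{simulates} $t$ steps of $M$ if, on the prompt $\BOS x$ with start token $\BOS$, greedy decoding produces a transcript that records these steps. If $M$ halts within $t$ steps with output $y$, the transcript must end in $\SEP\,y\,\EOS$. Here $y$ consists of the entries of \out{} up to the largest index written, and we take $|y|=\bigO(t)$ so that there is time to print it.

Since the behavior of $M$ depends on $w$, a network with fixed weights must be able to determine $w$. We make this requirement explicit: $w$ is computable from $n$ in time $\bigO(tw)$ and space $\bigO(w)$. This holds for $w=c\lceil\log_2(n+t)\rceil+c'$ with constants $c,c'$ and $t$ a polynomial in $n$. Appending $w$ to the prompt would serve equally well.

\subsection{Transformers and Their Extensions}

We use the models of \citet{li2026}. They are constant-depth decoders with a fixed vocabulary, ReLU feedforward sublayers and standard causal masking, so position $i$ attends to positions $0\le j\le i$. We embed tokens as one-hot vectors and write each intermediate result to fresh coordinates of the residual stream.

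\textbf{Polylog width.}
Precision is fixed, the weights may depend on $w$, and position $i$ receives the binary expansion of $i$. Sublayers act on unnormalized bit vectors. Attention is \emph{rightmost unique hard}: a head selects the last position of maximum score.

\textbf{Fixed width.}
The weights are independent of $n$ and $t$, and there are no positional encodings. Precision is $\bigO(\log N)$ bits, where $N$ bounds the transcript length; this is $\bigO(\log n)$ for polynomially long CoTs. Attention is \emph{averaging hard}: a head averages over the positions of maximum score. A sublayer reads a linear projection $v$ of the residual stream only in the normalized form $v/\|v\|$, which is layer norm applied to $(v,-v)$, up to a constant factor.\footnote{We let a sublayer read several normalized projections, as in \citet{merrill2024}. One per sublayer is enough: first write each normalized vector to the stream, then read their concatenation, whose norm is constant.}

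With \emph{continuous CoT}, each generated token comes with a \emph{soft token}. This is a vector of fixed dimension that is read out of the last layer and fed in with the token. Prompt tokens have soft token zero. A \emph{hybrid model} instead has a linear RNN layer. Each head of this layer maintains $S_{i+1}=A_iS_i+b_i$ and outputs $c_i^\top S_i$ at position $i$, where $A_i,b_i,c_i$ are linear functions of the layer's input at position $i$.

\subsection{The Layernorm Hash}\label{sec:hash}

At fixed width, we represent a number $h$ by its layer-norm hash \citep{merrill2024},
\[
\phi(h)=\frac{(h,1)}{\sqrt{h^2+1}}.
\]
Normalizing any positive multiple of $(h,1)$ gives $\phi(h)$. For example, position $i$ can compute $\phi(i)$: a head with all scores zero averages the indicators of ``not $\BOS$'' and ``$\BOS$'' to $(i,1)/(i+1)$. A feedforward sublayer can \emph{gate} any $u\in[-1,1]$ by a bit $e$, since
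\begin{equation}\label{eq:gate}
eu=\ReLU(u+e-1)-\ReLU(-u+e-1).
\end{equation}
We also need a tolerance that separates $\phi(h)$ from the hashes of other integers. The calculation is in Appendix~\ref{app:hash}.

\begin{proposition}[Computable gap]\label{prop:gap}
Let $h\ge0$ be an integer. Put $\gamma=1-\phi(h)_1$ and $\varepsilon(h)=(1-\phi(\gamma)_2)/8$, where subscripts denote coordinates. Then $\varepsilon(h)\ge 1/(128(h^2+1)^2)$, and
$\langle\phi(h),\phi(g)\rangle\le1-2\varepsilon(h)$ for every integer $g\ne h$.
\end{proposition}

Note that $\varepsilon(h)$ is obtained from $\phi(h)$ by affine maps and one normalization.

\section{Simulating Word RAMs with Doubling Machines}\label{sec:machine}

\begin{definition}
A \textbf{doubling machine} is a deterministic multitape TM whose tapes have cells $0,1,2,\dots$. One tape is the \emph{store}, and the others are \emph{work tapes}. In each step a work head moves from $h$ to $h-1$, $h$ or $h+1$. The store head either \emph{resets} to $0$ or \emph{doubles} to $2h$ or $2h+1$. Initially $x$ occupies store cells $1,\dots,n$, all other cells are blank, and all heads are at $0$. The machine \emph{outputs} $y$ if it halts with $y\,\EOS$ in store cells $1,\dots,|y|+1$ and the store head at $0$.
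\end{definition}

\begin{lemma}\label{lem:machine}
For every program $M$ there is a doubling machine $D$ that simulates $t$ steps of $M$, and outputs the result if $M$ halts, in $\bigO(t\,\kappa(w))$ steps. Its store head resets at least once every $\bigO(w)$ steps. If the operators of $M$ use $\bigO(w)$ space, its work heads stay in the first $\bigO(w)$ cells.
\end{lemma}

\begin{proof}
To visit a store cell whose number is written on a work tape, $D$ resets and then applies $h\mapsto2h+b$ for each binary digit $b$, most significant first. It leaves the cells it passes unchanged. When not using the store, it resets in every step.

First $D$ finds $n$ by visiting cells $1,2,\dots$ until it meets a blank. It then computes $w$ and marks off $w$ cells on a work tape. This takes $\bigO(tw)$ steps.

The program counter, the registers, $n$, and the largest index written in \out{} are kept on work tapes. For $0\le r<w$, bit $r$ of $\mem[a]$ and bit $r$ of $\out[a]$ are kept in the store cells with binary expansions
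\[
10\,a\,0^r\qquad\text{and}\qquad 11\,a\,0^r,
\]
where $a$ is written with exactly $w$ bits and a blank counts as $0$. These cells are distinct and have numbers at least $2^{w+1}$, so they avoid the input. Bit $r+1$ is one doubling away from bit $r$, so any array access takes $\bigO(w)$ steps. For instance, with $w=3$ the head reads $\mem[5]$ from the last three cells of the path $0,1,2,5,10,21,42,84$.

To simulate a step, $D$ compares the program counter with each line number, performs that line's constantly many array accesses and operators, updates the counter, and erases its scratch space. This takes $\bigO(\kappa(w))$ steps. When $M$ halts, $D$ copies $y$ from \out{} to cells $1,\dots,|y|$, appends \EOS, and resets. This takes $\bigO(tw)$ steps and does not disturb \out, because $|y|+1\le2^w+1<2^{w+1}$.
\end{proof}

\textbf{The transcript.}
We regard each token $z$ as a command. For each tape, it writes a symbol $\sigma(z)$ under the head and then moves the head from $h$ to $\alpha(z)h+\beta(z)$. We omit the tape from the notation. There are finitely many tokens, of two kinds.
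\begin{itemize}[itemsep=1pt]
\item A \emph{step token} lists a state of $D$ and, for each tape, a symbol to write and a legal move.
\item The \emph{plain tokens} are $\BOS$, \SEP, \EOS{} and the letters of $\Sigma$. They move the store head from $h$ to $h+1$ and leave the work heads in place. A letter writes itself on the store. All other writes by plain tokens are blanks.
\end{itemize}
The transcript $z_0z_1\cdots$ begins with $z_0\cdots z_n=\BOS x$. Let $s_i$ be the tuple of symbols under the heads after executing $z_0,\dots,z_i$ on blank tapes, with all heads starting at $0$. For $i\ge n$ we set
\begin{equation}\label{eq:next}
z_{i+1}=F(z_i,s_i),
\end{equation}
where $F$ is the following finite table. After a step token, $F$ gives the step token for the next transition of $D$, or \SEP{} if the state is halting. After a plain token, $F$ gives the scanned store symbol if that is a letter or \EOS. Otherwise it gives the step token that enters the initial state, writes blanks, resets the store head and leaves the work heads in place.

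Thus the prompt writes $x$ on the store, the next token completes the initial configuration, and the following tokens run $D$. If $D$ halts, \SEP{} moves the store head to cell $1$, and $F$ then copies out $y\,\EOS$. So \emph{any model that follows \eqref{eq:next} simulates $M$}, with a transcript of length at most $N=\bigO(t\,\kappa(w))$. We take $N\ge n+t$, so that $2^w\le N^{\bigO(1)}$.

\textbf{What the network must compute.}
Fix a tape, and let $h_i$ be its head position just before $z_i$ is executed. Then
\begin{equation}\label{eq:head}
h_0=0,\qquad h_{i+1}=\alpha(z_i)\,h_i+\beta(z_i).
\end{equation}
Token $z_j$ writes in cell $h_j$. Hence this tape's entry in $s_i$ is $\sigma(z_{\lambda(i)})$, where
\begin{equation}\label{eq:last}
\lambda(i)=\max\{\,j\le i:\ h_j=h_{i+1}\ \text{ or }\ j=0\,\}.
\end{equation}
The case $j=0$ handles cells never visited before, since $\BOS$ writes a blank. By Lemma~\ref{lem:machine}, every product of consecutive factors $\alpha(z_j)$ is at most $2^{\bigO(w)}\le N^{\bigO(1)}$. In particular, unrolling \eqref{eq:head} gives $h_i\le N^{\bigO(1)}$.

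It remains to evaluate \eqref{eq:head} and \eqref{eq:last} in each architecture.

\section{Simulating Word RAMs with Polylog-Width Transformers}\label{sec:wide}

\begin{theorem}\label{thm:wide}
Let $M$ be a Word RAM whose operators run in time $\kappa(w)$ and space $\bigO(w)$. For each $w$ there is a fixed-precision transformer with rightmost unique hard attention that simulates $t$ steps of $M$ in $\bigO(t\,\kappa(w))$ CoT steps. It has constant depth, $\bigO(w)$ attention heads of width $\bigO(w)$, and model and feedforward dimension $\bigO(w^2)$.
\end{theorem}

\begin{proof}
An operator that uses $\bigO(w)$ space halts in $2^{\bigO(w)}$ steps, so all transcript and head positions have $\bigO(w)$ bits. We use two primitives.

\emph{Circuits.} The NOR of any number of bits is $\ReLU(1-\sum_r b_r)$. So constantly many feedforward sublayers of width $\bigO(w^2)$ can evaluate any constant-depth circuit with $\bigO(w^2)$ NOT gates and unbounded fan-in AND and OR gates.

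\emph{Latest match.} Given bit strings $u_i$ and $k_j$, use the query $(u_i,\mathbf 1-u_i)$ and the key $-(\mathbf 1-k_j,k_j)$, with the key zeroed at $\BOS$. The score is $0$ at $j=0$ and minus the Hamming distance elsewhere. The head therefore selects the largest $j\le i$ such that $k_j=u_i$ or $j=0$.

Both primitives only need to distinguish a sum of bits from zero, so they remain exact when large sums are rounded or saturate. Position $i$ now proceeds in four steps.

\textbf{Step 1: Fetch the recent tokens.}
Choose a power of two $W=\Theta(w)$, at least $16$, such that all work head positions are below $W$ and any $W$ consecutive step tokens contain a reset. For each $0\le r<W$, a latest match with $u_i=(i-r)\bmod W$ and $k_j=j\bmod W$ selects position $\max(i-r,0)$. All the queries together take $W$ AND gates to decode $i\bmod W$, followed by $W\log_2W$ OR gates. Position $i$ now holds the last $W$ tokens, padded on the left with $\BOS$.

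\textbf{Step 2: Locate the store head.}
If $z_i$ is a step token, the doublings since the last reset spell out $h_{i+1}$. That is, bit $r$ of $h_{i+1}$ is $1$ exactly when $z_{i-r},\dots,z_i$ all double and $\beta(z_{i-r})=1$. This is one AND gate for each $r<W$, and the higher bits are $0$.

If $z_i$ is plain, then $h_{i+1}=i+1-p$, where $p$ is the position of \SEP{} if it has occurred and $0$ otherwise. A latest match fetches $p$. Carry-lookahead addition and subtraction then give $h_{i+1}$ in constant depth with $\bigO(w^2)$ gates.

\textbf{Step 3: Locate the work heads.}
Here we let the tokens carry checkpoints. Let $\ell$ be the power of two with $16^\ell\le W<256^\ell$, and divide the positions into blocks of length $\ell$. For each work tape, a step token at position $b\ell+r$, with $0\le r<\ell$, additionally carries digit $r$ of $h_{b\ell}$ in base $256$. This enlarges the vocabulary by a constant factor. Plain tokens count as carrying $0$. That is correct for the prompt and the padding, where the work heads rest at $0$.

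Let $i=b\ell+r$ precede \SEP. The digits in block $b-1$ give the head position $g<W$ at the start of that block. From there through $z_i$, the head makes at most $2\ell\le W$ moves, each in $\{-1,0,1\}$. Together, $r$, $g$ and these moves determine both $h_{i+1}$ and the digit due at position $i+1$. The number of possible combinations is at most
\[
\ell\cdot W\cdot3^{2\ell}\le W\cdot16^\ell\le W^2 .
\]
So we use a lookup table, with one AND gate per combination and one OR gate per output bit. From \SEP{} onward the result is irrelevant, because $F$ then ignores the work tapes and produces only plain tokens.

\textbf{Step 4: Read and emit.}
Each position $j\ge1$ fetches $h_j$ from position $j-1$, as in Step~1. For each tape, a latest match with $u_i=h_{i+1}$ and $k_j=h_j$ selects $\lambda(i)$ and returns $\sigma(z_{\lambda(i)})$. A circuit of constant size then outputs $F(z_i,s_i)$, with its digits attached if it is a step token.
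\end{proof}

\begin{corollary}
These transformers simulate $t$ steps of a flat program in $\bigO(tw^2)=\bigO(t\log^2t)$ CoT steps. If the program avoids $\times$, $\div$ and $\bmod$, then $\bigO(tw)=\bigO(t\log t)$ steps suffice.
\end{corollary}

\begin{remark}
The gates above have $\bigO(\log w)$-bit names and explicit wiring, so the weights can be generated from $w$ in logarithmic space. Also, Theorem~\ref{thm:wide} does not need $w$ to be computable from $n$. Let $D$ instead measure $w$ by walking to a mark in cell $w$ of an extra work tape. One AND gate supplies this mark by testing whether $h_{i+1}=w$ on that tape.
\end{remark}

\section{A Uniform Fixed-Width Decoding Step}\label{sec:step}

The two fixed-width models share all the layers that turn head positions into the next token.

\textbf{Rounding.}
Call an error \emph{negligible} if it can be made smaller than $N^{-c}$, for any given $c$, by raising the constant in the $\bigO(\log N)$ precision. Below, all numbers have magnitude at most $N^{\bigO(1)}$, and every vector we normalize has length at least $N^{-\bigO(1)}$. Each sublayer therefore magnifies errors by at most $N^{\bigO(1)}$, as long as attention selects the intended positions. It does so if its scores are identically zero or if one position wins by a margin of $N^{-\bigO(1)}$. Under these conditions, negligible errors stay negligible through constantly many layers.

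\begin{lemma}\label{lem:step}
There is a fixed stack of transformer layers, depending only on $M$, with the following property. Suppose every position $j\le i$ holds $z_j$ and, for each tape, $\phi(h_j)$ up to negligible error. Then position $i$ computes each $\phi(h_{i+1})$ up to negligible error and, if $i\ge n$, outputs $z_{i+1}$.
\end{lemma}

\begin{proof}
By the preceding paragraph, we may calculate exactly and check the margins.

\textbf{Move.}
Write $\phi(h_i)=(u,v)$. Gating $u$ and $v$ by the one-hot coordinates of $z_i$, as in \eqref{eq:gate}, a feedforward sublayer computes
\begin{equation}\label{eq:move}
\bigl(\alpha(z_i)u+\beta(z_i)v,\ v\bigr)=v\cdot\bigl(\alpha(z_i)h_i+\beta(z_i),\ 1\bigr).
\end{equation}
This normalizes to $\phi(h_{i+1})$.

\textbf{Read.}
Each position $j$ computes $\tau_j=\phi(j)_2=1/\sqrt{j^2+1}$ as in \S\ref{sec:hash}. Let $\varepsilon=\varepsilon(h_{i+1})$. For each tape, use an attention head with value $\sigma(z_j)$ in one-hot form and
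\[
\text{query }\ \bigl(\phi(h_{i+1}),\,1,\,-\varepsilon\bigr),
\qquad
\text{key }\ \begin{cases}\bigl(\phi(h_j),\,0,\,\tau_j\bigr)&\text{if } j\ge1,\\ (0,\,0,\,1,\,\tau_0)&\text{if } j=0.\end{cases}
\]
The key is a linear function of the available vectors: since $\phi(h_0)=(0,1)$, the second case just adds $(0,-1,1,0)$ at the token $\BOS$.

If $j=0$ or $h_j=h_{i+1}$, the score is $1-\varepsilon\tau_j\ge1-\varepsilon$. Every other score is at most $1-2\varepsilon$ by Proposition~\ref{prop:gap}. As $\tau_j$ strictly decreases, the winner is $\lambda(i)$. Its margin is at least $N^{-\bigO(1)}$, because $\varepsilon$ and the differences $\tau_{j-1}-\tau_j$ are.

\textbf{Emit.}
Position $i$ now holds $z_i$ and the entries of $s_i$ as one-hot vectors. For each pair $(z,s)$, one ReLU computes the conjunction of the corresponding indicators and adds it to the logit of $F(z,s)$. The correct token gets logit $1$ and all others get $0$.
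\end{proof}

\section{Simulating Word RAMs with Continuous CoT}\label{sec:ccot}

\begin{theorem}\label{thm:ccot}
For every Word RAM $M$ with instruction cost $\kappa(w)$, there is a fixed-width, log-precision transformer with continuous CoT that simulates $t$ steps of $M$ in $\bigO(t\,\kappa(w))$ decoding steps.
\end{theorem}

\begin{proof}
Use the layers of Lemma~\ref{lem:step}. Let the soft token emitted at position $i$ consist of the hashes $\phi(h_{i+1})$ and a flag $1$. Every generated position then receives the hashes that the lemma requires. At a prompt position $i$, the flag is $0$, the store head is at $i$ and the work heads are at $0$. One preliminary layer computes $\phi(i)$ and, gated by one minus the flag, writes $\phi(i)$ or $\phi(0)$ into the empty soft-token coordinates.

We must check that rounding errors do not build up from one soft token to the next. Fix a tape. Let $\hat h_i$ be the ratio of the two coordinates of the hash that position $i$ actually receives, and put $e_i=|\hat h_i-h_i|$. Identity \eqref{eq:move} holds with the real number $\hat h_i$ in place of $h_i$. While $e_i\le1$, the denominators are at least $N^{-\bigO(1)}$, so for some negligible $\eta$ we have $e_n\le\eta$ and
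\[
e_{i+1}\le\alpha(z_i)\,e_i+\eta\qquad(i\ge n).
\]
Products of consecutive factors $\alpha(z_j)$ are at most $N^{\bigO(1)}$. By induction $e_i\le N^{\bigO(1)}\eta$, which is negligible and in particular at most $1$. So Lemma~\ref{lem:step} applies at every position.
\end{proof}

\section{Simulating Word RAMs with Hybrid Models}\label{sec:hybrid}

\begin{theorem}\label{thm:hybrid}
For every Word RAM $M$ with instruction cost $\kappa(w)$, there is a fixed-width, log-precision hybrid model, whose only RNN layer is the bottom one, that simulates $t$ steps of $M$ in $\bigO(t\,\kappa(w))$ discrete CoT steps.
\end{theorem}

\begin{proof}
Recurrence \eqref{eq:head} is a linear RNN. Give each tape a scalar RNN head with $S_0=0$, $A_i=\alpha(z_i)$, $b_i=\beta(z_i)$ and $c_i=1$. These are linear in the one-hot vector of $z_i$. The head outputs $h_i$ exactly, since its states are integers of $\bigO(\log N)$ bits.\footnote{If the RNN is defined to expose its state after the update, use the two-dimensional state $(h_{i+1},h_i)$.} Append a constant coordinate $1$ to the layer's output. Normalizing this output only rescales it, so its projection onto the coordinates holding $(h_i,1)$ normalizes to $\phi(h_i)$. Now apply Lemma~\ref{lem:step}.
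\end{proof}

The instruction costs of \S\ref{sec:ram} give the following special cases.

\begin{corollary}
The models of Theorems~\ref{thm:ccot} and~\ref{thm:hybrid} simulate $t$ steps of $M$ in
\begin{enumerate}[label=(\roman*),noitemsep]
\item $t\log^{\bigO(1)}t$ decoding steps, if the operators of $M$ run in time polynomial in $w$;
\item $\bigO(t\log^2t)$ decoding steps, if $M$ is flat;
\item $\bigO(t\log t)$ decoding steps, if $M$ is flat and avoids $\times$, $\div$ and $\bmod$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

Efficient Word RAM simulation follows from the usual simulation of Turing machines once one head may double its position. The network never has to load an operand or print a computed word. The proof also shows what extra width, soft tokens and recurrence contribute to the simulation: each is a way of evaluating the recurrence \eqref{eq:head}.

\section*{Limitations}

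Like the original results, ours concern what hard-attention models can express, and say nothing about what they learn. Our transcripts record machine steps, so they are harder to read than the address--value logs of \citet{li2026}. We do not settle their question of whether a fixed-width transformer with neither soft tokens nor recurrence can achieve the same overhead.

\appendix

\section{Proof of the Layernorm Hash Gap}\label{app:hash}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $\rho=h^2+1$. Then
\[
\gamma=1-\frac h{\sqrt\rho}=\frac1{\rho\,(1+h/\sqrt\rho)}\in\Bigl[\frac1{2\rho},\frac1\rho\Bigr],
\qquad
8\varepsilon(h)=\frac{\gamma^2}{1+\gamma^2+\sqrt{1+\gamma^2}}\in\Bigl[\frac{\gamma^2}4,\frac{\gamma^2}2\Bigr].
\]
Hence $1/(128\rho^2)\le\varepsilon(h)\le1/(16\rho^2)$.

Now let $g\ne h$ be an integer. The triangle inequality gives $\sqrt{g^2+1}\le\sqrt\rho+|g-h|\le2|g-h|\sqrt\rho$. With $c=\langle\phi(h),\phi(g)\rangle=(hg+1)/\sqrt{\rho(g^2+1)}$, we obtain
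\[
1-c\ \ge\ \frac{1-c^2}2\ =\ \frac{(g-h)^2}{2\rho\,(g^2+1)}\ \ge\ \frac1{8\rho^2}\ \ge\ 2\varepsilon(h).\qedhere
\]
\end{proof}

\end{document}
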